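# The Depth of Infeasible Bounds in Gomory's Master Polyhedra

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gomory's master polyhedron $P(G,g_0)$ describes the solutions of a group equation whose variables have no upper bounds. We ask what it says when bounds are present. How large can $\lambda$ be if an integer vector $t$ lies in $\lambda P(G,g_0)$, and yet no solution satisfies $x\le t$? Let $D\ge3$ be the order of $G$ and $q$ the order of $g_0$. A theorem on independent rounding shows that $\sqrt\lambda\le\sqrt q+O(\sqrt{\ln D\ln\ln D})$. For cyclic groups with $\ln D\ln\ln D=o(q)$ and $q\le D^{1/2-\varepsilon}$, the largest $\lambda$ is asymptotic to $q$. For $g_0=0$ and any group, it lies between constant multiples of $\ln D$ and $\ln D\ln\ln D$. For prime $D$ and $g_0\ne0$, its ratio to $\sqrt D$ lies, up to constants, between two fixed powers of the extremal density in Roth's theorem.

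## INTRODUCTION

Let $B$ be a basis of the integer program $Ax=b$, $x\ge0$. If the sign restrictions on the basic variables are dropped, what remains is one equation

$$\sum_{g\in G^+}x(g)\,g=g_0,\qquad x\ge0\text{ and integer},\tag{1}$$

in a finite Abelian group $G$, where $G^+=G\setminus\{0\}$. The order of $G$ is $D=|\det B|$. The order $q$ of $g_0$ is the least common denominator of $B^{-1}b$. Gomory [9] studied the convex hull $P=P(G,g_0)$ of the solutions of (1). For $g_0=0$ he excluded the solution $x=0$, and so do we.

In combinatorial problems the variables usually have upper bounds, often equal to 1. The polyhedron still gives a necessary condition: if (1) has a solution $x\le t$, then $t\in P$. The condition is not sufficient, and we ask by how much it fails.

Call a nonnegative integer vector $t$ *barren* if no solution satisfies $x\le t$. Define

$$K(G,g_0)=\sup\{\lambda\ge0:\ \text{some barren }t\text{ lies in }\lambda P\}.$$

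Thus the faces of $P$ prove that the bounded problem is feasible whenever $t$ satisfies all of them by a factor greater than $K$.

It turns out that $K$ is controlled mainly by the denominator $q$, and depends only logarithmically on the determinant $D$. Put $L=\ln D\,(1+\ln\ln D)$. We prove the following.

(i) For every group of order $D\ge3$, we have $K\le(\sqrt q+4\sqrt L)^2$. If $g_0\neq0$, also $K\le8\sqrt D$.

(ii) For cyclic groups and fixed $\varepsilon>0$, we have $K=(1+o(1))q$ when $q/L\to\infty$ and $q\le D^{1/2-\varepsilon}$. When $q\ge\sqrt D$, we have $K=D^{1/2-o(1)}$.

(iii) For every group of order $D\ge3$, we have $\frac16\log_2D-\frac13\le K(G,0)\le16L$.

(iv) For large prime $D$ and $g_0\ne0$, we have $c\rho\le K/\sqrt D\le C\rho^{1/4}$. Here $\rho$ is the largest density of a subset of $\{1,\dots,\lceil\sqrt D\rceil\}$ with no three-term progression, and $c,C$ are absolute constants.

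We have not closed the gap of $\ln\ln D$ in (iii).

Section 1A defines the depth of a point in $P$, and Section 1B gives the bound $8\sqrt D$. Section 2 contains the main theorem, which says that independent rounding of a deep point usually produces a vector dominating a solution. Sections 2A and 2B prepare it, Section 2C proves it, and Section 2D applies it to costs, packings and zero-sum free sequences. Sections 3A and 3B construct deep barren points, Section 3C treats prime order, and Section 3D lists what remains open. The Appendix gives two numerical examples.

The quantity $K$ does not seem to have been studied, although questions of this kind go back to the integer decomposition property of Baum and Trotter [2]. The general bounds on heights of Hilbert bases [7, 13] are of the order of the dimension, which here is $D-1$.

For $g_0=0$ the barren vectors are the zero-sum free sequences, and two results on them can be read as results on depth. Geroldinger and Schneider [8] proved that $\sum t(g)/\operatorname{ord}(g)\le\ln D$. This bounds the depth coming from solutions that use a single group element, and (iii) extends it to all solutions at the cost of a factor of order $\ln\ln D$. Savchev and Chen [15] and Yuan [17] showed that a zero-sum free sequence of more than $D/2$ terms in a cyclic group violates one of the faces constructed in [9, Section 3C]. Statement (iii) is an approximate form of this for all lengths and all groups.

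Our proof borrows from work on graphs. Lemma 3 uses the sparse-cut decomposition familiar from feedback arc sets [11, 16]. The idea of Lemma 4 is from the rainbow cycle theorem of Alon, Bucić, Sauermann, Zakharov and Zamir [1]. Lemma 5 is a directed, weighted form of Lin's short proof [12] of that theorem. Those two papers concern undirected graphs of large degree, which in a group give relations with coefficients $\pm1$. Here the coefficients must be 0 or 1, and depth takes the place of degree. The sharp additive term $q$ comes from a further step, in which cosets of $\langle g_0\rangle$ are filled.

## 1. DEPTH AND UPPER BOUNDS

### A. The Depth of a Point

We write $e_g$ for a unit vector, and $c,C$ for positive absolute constants that may change from line to line. An integer vector $t\ge0$ is also regarded as a sequence in which $g$ occurs $t(g)$ times. The set of its subsequence sums, including the empty sum, is $\Sigma(t)$.

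Adding $De_g$ to a solution gives another solution. Hence $P$ is defined by $y\ge0$ and finitely many facet inequalities $\pi\cdot y\ge1$ with $\pi\ge0$. Following [9], we call these inequalities *faces*. The *depth* of $y\ge0$ is

$$\nu(y)=\min\{\pi\cdot y:\ \pi\text{ a face}\}.$$

For $\lambda>0$ we have $y\in\lambda P$ exactly when $\nu(y)\ge\lambda$. So $K$ is the supremum of the depths of barren vectors.

A *packing* in $y$ is a finite system of weights $\alpha_x>0$ on solutions $x$ with $\sum\alpha_xx\le y$. We have

$$\nu(y)=\max\Big\{\sum\alpha_x:\ \alpha\text{ a packing in }y\Big\}.\tag{2}$$

Indeed, applying a face to a packing gives $\sum\alpha_x\le\pi\cdot y$. Conversely, if $\nu(y)>0$, then $y/\nu(y)$ is a convex combination of solutions.

A packing uses only elements in the support of $y$. So our upper bounds hold equally for the corner polyhedra $P(G,\mathcal N,g_0)$, which are cross sections of $P$ [9, Theorem 12].

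**LEMMA 1.** *In a packing in an integer vector $t$, the solutions with $x(g)>t(g)$ have total weight less than $1$, for each $g$. If $t$ is barren, then $\nu(t)\le|\operatorname{supp}t|$.*

*Proof.* That weight is at most $t(g)/(t(g)+1)$. If $t$ is barren, every solution in the packing exceeds $t$ at some element of the support of $t$. ∎

### B. A Bound in Terms of $D$ Alone

We use the following theorem of DeVos, Goddyn, Mohar and Šámal [5, Theorem 1.6]. Let $Z$ be the stabilizer of $\Sigma(t)$. Let $n_j$ be the number of cosets of $Z$, other than $Z$, that contain at least $j$ terms of $t$. Then

$$|\Sigma(t)|\ge|Z|+\tfrac1{64}|Z|\sum_{j\ge1}n_j^2.\tag{3}$$

**THEOREM 1.** *If $g_0\ne0$, then $K(G,g_0)\le8\sqrt D$.*

*Proof.* Let $t$ be barren. The set $\Sigma(t)$ is a union of cosets of $Z$, and it contains $0$ but not $g_0$. So the image of $g_0$ in $G/Z$ is nonzero. The image $\bar t$ of $t$, with zero terms deleted, is barren there. Packings project to packings, so $\nu(t)\le\nu(\bar t)$. By Lemma 1 and (3), $\nu(\bar t)\le n_1\le8\sqrt D$. ∎

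The order of magnitude is attained. Take $G=\mathbb Z_{2^k}\oplus\mathbb Z_2^k$ with $k\ge2$, and $g_0=(2,0)$. Let $t$ contain each element $(1,a)$ once. A subsequence with sum $g_0$ would have exactly two terms, and their second coordinates would be equal. So $t$ is barren. Each $2e_{(1,a)}$ is a solution, so $\nu(t)\ge2^{k-1}=\frac12\sqrt D$.

## 2. ROUNDING

Throughout this section $D\ge3$. Fix terms $a_1,\dots,a_n\in G^+$, not necessarily distinct, and numbers $0<p_i\le1$. Put

$$y=\sum p_ie_{a_i},\qquad\lambda=\nu(y).$$

Assume $\lambda>0$, and fix a packing $\alpha$ in $y$ of total weight $\lambda$. For $T\subseteq\{1,\dots,n\}$, let $\Sigma(T)$ be the set of subsequence sums of $(a_i)_{i\in T}$. Put $\bar G=G/\langle g_0\rangle$.

### A. An Expanding Part of the Factor Group

Let $\Gamma$ be $G$ or $\bar G$. For $z\in\Gamma$ and $g\in G^+$, draw an arc with label $g$ and weight $y(g)$ from $z$ to $z+g$. The total weight of the arcs from $U$ to $V$ is

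$$\omega(U,V)=\sum_ip_i\,|\{z\in U:\ z+a_i\in V\}|.$$

Fix an order for the terms of each solution $x$ in the packing. Adding these terms one at a time to $z$ gives the *path of $x$ from $z$*. In $G$ this path ends at $z+g_0$. In $\bar G$ it is closed.

**LEMMA 2.** *Let $F$ be a set of arcs on $\Gamma$. Let $N_x$ be the number of $z\in\Gamma$ for which the path of $x$ from $z$ uses an arc of $F$. Then $\sum\alpha_xN_x$ is at most the total weight of $F$.*

*Proof.* Let $F$ contain $m_g$ arcs with label $g$. As $z$ runs over $\Gamma$, a given step of $x$ with label $g$ runs once over the arcs with that label. Hence $N_x\le\sum_gx(g)m_g$, and so $\sum\alpha_xN_x\le\sum_gy(g)m_g$. ∎

The next lemma finds a part of $\bar G$ that is well connected and, on average, contains most of the paths that start in it.

**LEMMA 3.** *For every $\psi>0$ there is a nonempty set $W\subseteq\bar G$ with the following properties.*

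(i) *For every nonempty $U\subseteq W$, both $\omega(U,W\setminus U)$ and $\omega(W\setminus U,U)$ are at least $\psi|U|\ln(|W|/|U|)$.*

(ii) *For $w\in W$, let $f(w)$ be the total weight of the solutions whose path from $w$ stays in $W$. Then*

$$\sum_{w\in W}(\lambda-f(w))\le\psi|W|\ln D.$$

*Proof.* Choose an ordered partition $W_1,\dots,W_m$ of $\bar G$ into nonempty parts that minimizes

$$\sum_{j>k}\omega(W_j,W_k)+\psi\sum_j|W_j|\ln|W_j|.$$

Call the arcs counted in the first sum *backward*. Comparison with the partition into one part shows that their weight is at most $\psi|\bar G|\ln D$.

Let $W$ be a part and $U$ a nonempty proper subset of it. Replace $W$ by $W\setminus U$ followed by $U$. The first sum increases by $\omega(U,W\setminus U)$, and the second term decreases by at least $\psi|U|\ln(|W|/|U|)$. Minimality gives the first inequality in (i), and the opposite order gives the second. So every part satisfies (i).

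Define $f$ on each part as in (ii). A closed path that leaves its part uses a backward arc. By Lemma 2,

$$\sum_{w\in\bar G}(\lambda-f(w))\le\psi|\bar G|\ln D.$$

Hence some part satisfies (ii). ∎

### B. Growth of the Subsequence Sums

Let $\theta_1,\dots,\theta_n$ be independent, with $\theta_i$ uniform on $[0,1/p_i]$. For $0\le s\le1$ put

$$T_s=\{i:\theta_i\le s\},\qquad T'_s=\{i:s<\theta_i\le1\}.$$

These two sets partition $T_1$, and $T'_s$ has the same distribution as $T_{1-s}$.

For any real function $\Phi$ on subsets, $\mathbb E\,\Phi(T_s)$ is affine in each of the probabilities $sp_i$. Therefore

$$\frac d{ds}\mathbb E\,\Phi(T_s)=\sum_ip_i\,\mathbb E\big[\Phi(T_s\cup\{i\})-\Phi(T_s\setminus\{i\})\big].\tag{4}$$

**LEMMA 4.** *Let $z_0\in X\subseteq\Gamma$, and put $U(T)=X\cap(z_0+\Sigma(T))$. Let $b_i$ be the number of $z\in U(T)$ with $z+a_i\in X\setminus U(T)$. Then*

$$|U(T\cup\{i\})|\ge|U(T)|+b_i\quad\text{if }i\notin T,$$
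$$|U(T\setminus\{i\})|\le|U(T)|-b_i\quad\text{if }i\in T.$$

*Proof.* If $i\notin T$, the $b_i$ points $z+a_i$ belong to $U(T\cup\{i\})\setminus U(T)$. If $i\in T$, none of the $b_i$ points $z$ belongs to $U(T\setminus\{i\})$, since otherwise $z+a_i$ would belong to $U(T)$. ∎

Note that $\sum p_ib_i=\omega(U(T),X\setminus U(T))$.

Now take $W$ from Lemma 3 and fix $v\in W$. Define

$$R(T)=W\cap(v+\Sigma(T)),\qquad R'(T)=W\cap(v-\Sigma(T)).$$

The fractions of $W$ missed by these sets at time $s$ are

$$m_s=1-\frac{|R(T_s)|}{|W|},\qquad m'_s=1-\frac{|R'(T'_s)|}{|W|}.$$

**LEMMA 5.** $\displaystyle\int_0^1\mathbb E(m_s+m'_s)\,ds\le\frac4\psi(1+\ln\ln D)$.

*Proof.* Put $Y(T)=\ln(|W|/|R(T)|)$. Apply Lemma 4 with $X=W$, and write $u=|R(T)|$. Since $b_i\le u$, either case of that lemma gives

$$\ln|R(T\cup\{i\})|-\ln|R(T\setminus\{i\})|\ge\frac{b_i}{2u}.$$

By Lemma 3(i), $\sum p_ib_i\ge\psi uY(T)$. So (4) gives

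$$\frac d{ds}\mathbb E\,Y(T_s)\le-\frac\psi2\,\mathbb E\,Y(T_s).$$

Hence $\mathbb E\,Y(T_s)\le e^{-\psi s/2}\ln D$. Since $m_s\le\min(1,Y(T_s))$, we obtain

$$\int_0^1\mathbb E\,m_s\,ds\le\int_0^\infty\min(1,e^{-\psi s/2}\ln D)\,ds=\frac2\psi(1+\ln\ln D).$$

The same argument applies to $m'_s$. Replace the terms $a_i$ by $-a_i$ and $s$ by $1-s$, and use the other inequality in Lemma 3(i). ∎

### C. The Rounding Theorem

**THEOREM 2.** *Keep each term $a_i$ independently with probability $p_i$. Let $\varphi$ be the probability that no nonempty subsequence of the kept terms has sum $g_0$. Then*

$$\varphi\le\frac q\lambda+4\sqrt{\frac L\lambda}.$$

*If $g_0=0$, the term $q/\lambda$ may be omitted.*

*Proof.* We may assume $\lambda>16L$, and we take $T_1$ as the set of kept terms. Let $\mathcal F$ be the event whose probability is $\varphi$. Apply Lemma 3 with $\psi=2\sqrt{\lambda L}/\ln D$. Then

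$$\frac{\psi\ln D}\lambda=2\sqrt{\frac L\lambda}<1,\qquad\int_0^1\mathbb E(m_s+m'_s)\,ds\le2\sqrt{\frac L\lambda}.\tag{5}$$

*Case 1: $g_0=0$.* Here $\bar G=G$. By (5) and Lemma 3(ii), $f(w)>0$ for some $w\in W$. The first step of any path is nonzero, so $|W|\ge2$.

A point $w\ne v$ in $R(T_s)\cap R'(T'_s)$ would give two disjoint nonempty subsequences with sums $w-v$ and $v-w$. On $\mathcal F$ there is no such point, and so

$$m_s+m'_s\ge1-\frac1{|W|}\ge\frac12.$$

Taking expectations and integrating gives $\varphi/2\le2\sqrt{L/\lambda}$.

*Case 2: $g_0\ne0$.* Let $X\subseteq G$ be the union of the cosets that make up $W$, so that $|X|=q|W|$. Choose $z_0$ in the coset $v$, and put

$$U_s=X\cap(z_0+\Sigma(T_s)).$$

The cosets met by $U_s$ are exactly those in $R(T_s)$. By (4) and Lemma 4,

$$q|W|\ge\mathbb E|U_1|\ge\int_0^1\mathbb E\,\omega(U_s,X\setminus U_s)\,ds.\tag{6}$$

We show that failure makes the integrand large. Suppose that $\mathcal F$ occurs, and let $w\in R(T_s)\cap R'(T'_s)$. There is a $\sigma\in\Sigma(T'_s)$ such that $z_0-\sigma$ lies in the coset $w$. The point $z_0+g_0-\sigma$ lies in the same coset. It is not in $U_s$, for otherwise

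$$g_0\in\Sigma(T_s)+\sigma\subseteq\Sigma(T_1).$$

Thus the coset $w$ meets $U_s$ but is not contained in it. Since $g_0$ permutes the coset cyclically, the coset contains a point $z_w\in U_s$ with $z_w+g_0\notin U_s$.

Solutions of total weight $f(w)$ have paths from $z_w$ that stay in $X$. Each of these paths begins in $U_s$ and ends outside it, so it uses an arc from $U_s$ to $X\setminus U_s$. The points $z_w$ are distinct. By Lemma 2, and then by Lemma 3(ii) together with $f\le\lambda$,

$$\omega(U_s,X\setminus U_s)\ge\sum_{w\in R(T_s)\cap R'(T'_s)}f(w)\ge\lambda|W|(1-m_s-m'_s)-\psi|W|\ln D.$$

Whether or not $\mathcal F$ occurs, we therefore have

$$\frac{\omega(U_s,X\setminus U_s)}{\lambda|W|}\ge\mathbf 1_{\mathcal F}-m_s-m'_s-\frac{\psi\ln D}\lambda.$$

Take expectations and integrate over $s$. By (5) and (6), $q/\lambda\ge\varphi-4\sqrt{L/\lambda}$. ∎

In the other direction, $1-\varphi\le\lambda$ by Markov's inequality applied to a face with $\pi\cdot y=\lambda$. So the depth locates the threshold at which a random subsequence contains a solution, to within a factor $O(q+L)$.

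### D. Bounds, Costs and Packings

**THEOREM 3.** *For every group of order $D\ge3$,*

$$K(G,g_0)\le(\sqrt q+4\sqrt L)^2,\qquad K(G,0)\le16L.$$

*Proof.* Apply Theorem 2 to the terms of a barren $t$ of depth $\lambda>0$, with all $p_i=1$. Then $\varphi=1$, so $\lambda\le q+4\sqrt{L\lambda}$. This gives

$$\sqrt\lambda\le2\sqrt L+\sqrt{4L+q}\le\sqrt q+4\sqrt L.$$

For $g_0=0$ we get $\lambda\le4\sqrt{L\lambda}$. ∎

Put $\Lambda=4q+256L$. By Theorem 2, $\varphi\le\frac12$ whenever $\lambda\ge\Lambda$.

**COROLLARY 1.** *Let $y\in P$, let $t$ be an integer vector with $\Lambda y\le t$, and let $\gamma\ge0$ be a cost vector. There is a solution $x\le t$ with $\gamma\cdot x\le2\Lambda\,\gamma\cdot y$.*

*Proof.* Keep each of the $t(g)$ copies of $g$ with probability $\Lambda y(g)/t(g)$. The kept terms have expected cost $\Lambda\,\gamma\cdot y$, and they contain a solution with probability at least $\frac12$. So some outcome containing a solution costs at most twice the expectation. ∎

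**COROLLARY 2.** *The largest number of solutions whose sum is at most a given integer vector $t\ge0$ lies between $\frac12\lfloor\nu(t)/\Lambda\rfloor$ and $\nu(t)$.*

*Proof.* The upper bound is (2). If $m=\lfloor\nu(t)/\Lambda\rfloor\ge1$, deal the terms of $t$ independently and uniformly into $m$ classes. Each class contains a solution with probability at least $\frac12$. ∎

**COROLLARY 3.** *For every zero-sum free sequence $a_1,\dots,a_n$ in $G$, some face $\pi$ of $P(G,0)$ has $\sum\pi(a_i)\le16L$.*

This restates the second bound of Theorem 3. Conversely, a sequence with $\sum\pi(a_i)<1$ for some face is zero-sum free. So Gomory's faces recognize zero-sum free sequences of every length to within the factor $16L$.

## 3. DEEP BARREN POINTS

### A. A Logarithmic Bound

The constructions below use the sequence

$$a_1,\ g_0-2a_1,\ \dots,\ a_n,\ g_0-2a_n.\tag{7}$$

Suppose that no nonempty subsequence of (7) has sum $g_0$. Then no $a_i$ is zero, and deleting any zero terms leaves a barren vector. For each $i$, two copies of $a_i$ and one of $g_0-2a_i$ give a solution. These solutions, each with weight $\frac12$, form a packing. Hence $K\ge n/2$.

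**THEOREM 4.** *Let $2G=\{2g:g\in G\}$. For every $G$ and $g_0$,*

$$K(G,g_0)\ge\tfrac12\lfloor\log_4|2G|\rfloor,\qquad K(G,0)\ge\tfrac16\log_2D-\tfrac13.$$

*Proof.* Take $n=\lfloor\log_4|2G|\rfloor$, and choose the $a_i$ independently and uniformly in $G$. In the sum of a nonempty subsequence of (7), some $a_i$ has coefficient $1$, $-1$ or $-2$. So the sum equals $g_0$ with probability at most $1/|2G|$. There are fewer than $4^n$ nonempty subsequences, so some choice avoids $g_0$ altogether. This proves the first bound.

The subgroup $\{g:2g=0\}$ has a basis of $\log_2(D/|2G|)$ elements. This basis is zero-sum free, and $2e_g$ is a solution for each of its members when $g_0=0$. Hence $K(G,0)\ge\frac12\log_2(D/|2G|)$. Average this with the first bound, using the weights $\frac13$ and $\frac23$. ∎

### B. Characters and Progressions

Call a set $A$ *progression-free* if $a+a'=2a''$ with $a,a',a''\in A$ implies $a=a'$. Let $r(N)$ be the largest size of a progression-free subset of $\{1,\dots,N\}$. For large $N$,

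$$Ne^{-C\sqrt{\ln N}}\le r(N)\le Ne^{-c(\ln N)^{1/9}}.\tag{8}$$

The lower bound is Behrend's [3]. The upper bound is Bloom and Sisask's refinement [4] of the theorem of Kelley and Meka [10].

**LEMMA 6.** *Let $\chi:G\to\mathbb R/\mathbb Z$ be a character with $\chi(g_0)=\mu$, where $0<\mu<1$. Let $k\ge3$ be an integer, and put $\beta=\mu/(4k+2)$. Let $J$ be the set of $a\in G$ for which $\chi(a)$ is within $\beta/(5k)$ of $(2k-1)\beta$. If $A\subseteq J$ is progression-free and $|A|\le(2-3/k)/\mu$, then $K(G,g_0)\ge|A|/2$.*

*Proof.* Form (7) from the elements of $A$. Represent $\chi(a)$ by the real number within $\beta/(5k)$ of $(2k-1)\beta$. Represent $\chi(g_0-2a)$ by $\mu-2\chi(a)$, which is within $2\beta/(5k)$ of $4\beta$. All these numbers are at least $3\beta$, and their total is at most

$$|A|(2k+4)\beta=|A|\,\mu\,\frac{k+2}{2k+1}\le1.$$

Consider a subsequence with sum $g_0$, having $i$ terms of the first kind and $j$ of the second. Its real sum lies in $(0,1]$ and is congruent to $\mu$, so it equals $\mu=(4k+2)\beta$. Hence $i+j\le2k$, and the errors add up to less than $\beta$. It follows that

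$$(2k-1)i+4j=4k+2.$$

The values $i=0$ and $i=1$ are impossible modulo 4, and $i\ge3$ makes the left side too large. Thus $i=2$ and $j=1$. But then $a+a'+(g_0-2a'')=g_0$ with $a\ne a'$, which contradicts the choice of $A$. ∎

Suppose that $G$ is cyclic and $\mu=m/q$, with $0<m<q$ and $m$ prime to $q$. Automorphisms act transitively on the elements of order $q$. We may therefore identify $G$ with $\mathbb Z_D$ so that $\chi(a)=a/D$ has $\chi(g_0)=\mu$.

The interval defining $J$ has length $\mu/(5k(2k+1))\ge\mu/(12k^2)$. So $J$ contains at least $\lfloor\mu D/(12k^2)\rfloor$ consecutive integers, all between $0$ and $D/2$. A progression-free set of such integers remains progression-free modulo $D$. Hence

$$K\ge\tfrac12\min\Big\{r\big(\lfloor\mu D/(12k^2)\rfloor\big),\ \big\lfloor(2-3/k)/\mu\big\rfloor\Big\}.\tag{9}$$

**THEOREM 5.** *Let $G$ be cyclic and $g_0\ne0$.*

(i) *If $\varepsilon>0$, $D$ is large in terms of $\varepsilon$, and $q\le D^{1/2-\varepsilon}$, then $K\ge(1-\varepsilon)q-1$.*

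(ii) *If $D$ is large, then $K\ge\min(q,\sqrt D)\,e^{-C\sqrt{\ln D}}$.*

*Proof.* For (i), take $\mu=1/q$ and fix $k\ge\max(3,2/\varepsilon)$. Then $\mu D\ge D^{1/2+\varepsilon}$. By (8), the first entry in (9) exceeds $2q$ for large $D$, and the second entry gives the claim.

For (ii), take $k=3$. If $q\le\sqrt D$, take $\mu=1/q$. Otherwise let $\ell$ be the least prime not dividing $q$, so that $\ell=O(\ln D)$ by Chebyshev's estimate. Take for $m$ the least power of $\ell$ with $m/q\ge D^{-1/2}$. Then $\mu<\ell D^{-1/2}<1$. In both cases $\mu D\ge\sqrt D$, and (8) and (9) give the bound. ∎

Theorems 1, 3 and 5 prove statement (ii) of the Introduction. The dependence on $q$ is not peculiar to cyclic groups.

**THEOREM 6.** *For any finite Abelian group, if $q$ is sufficiently large and $q\le D^{1/5}$, then $K(G,g_0)\ge cq/\ln q$.*

*Proof.* Let $m$ be the least prime that exceeds 105 and does not divide $q$. Then $m=O(\ln q)$. Put $\mu=m/q$, and extend the character of $\langle g_0\rangle$ with $\chi(g_0)=\mu$ to $G$. Its image has some order $Q$ divisible by $q$, and each value is taken $D/Q$ times.

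Use Lemma 6 with $k=3$. The interval defining $J$ has length $\mu/105$, and $Q\mu\ge105$. Therefore

$$|J|\ge\frac DQ\Big\lfloor\frac{Q\mu}{105}\Big\rfloor\ge\frac{\mu D}{210}\ge\frac{q^4}2.$$

There is a subset $J'\subseteq J$, of size at least $|J|^{1/2}$, on which the map $a\mapsto2a$ is either constant or injective. In the first case $J'$ is progression-free.

In the second case let $A$ be a maximal progression-free subset of $J'$. Every $z\in J'\setminus A$ satisfies $z=2a-a'$ or $2z=a+a'$ for some $a,a'\in A$. Hence $|J'|\le3|A|^2$.

Either way $J$ contains a progression-free set of size at least $q/3$. Apply Lemma 6 to a subset of size $\lfloor q/m\rfloor$. ∎

### C. Groups of Prime Order

The progression-free sets in Lemma 6 are not an accident of the construction. For prime order, every very deep barren point contains a large one.

Let $p$ be a large prime, and put $N=\lceil\sqrt p\rceil$ and $\rho=r(N)/N$. Cutting an interval into pieces of length at most $N$ gives

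$$r(Q)\le\rho(Q+N)\quad\text{for all }Q.\tag{10}$$

The next proof combines the greedy argument of Erdős and Heilbronn [6] with a device of Ruzsa [14].

**LEMMA 7.** *If $A\subseteq\mathbb Z_p\setminus\{0\}$ is progression-free and $\Sigma(A)\ne\mathbb Z_p$, then $|A|\le C\sqrt{\rho p}$.*

*Proof.* Split $A$ into two halves whose sizes differ by at most one. One half, say $A_1$, has $|\Sigma(A_1)|<p/2$, since otherwise $\Sigma(A)=\mathbb Z_p$. It suffices to bound $n=|A_1|$. Since $\rho\ge1/N$, we may assume $n\ge80\ln p$.

Add the elements of $A_1$ one at a time. At a given step, let $S$ be the current set of subset sums and $A'$ the set of unused elements. Put

$$\Delta(g)=|(S+g)\setminus S|,\qquad\delta=\max_{g\in A'}\Delta(g).$$

Then $\delta\ge1$, and we add an element attaining the maximum, which increases $|S|$ by $\delta$. At most $17\ln p$ steps have $\delta>|S|/16$. Fewer than $n/4$ steps have $\delta>2p/n$. So among the first $\lfloor n/2\rfloor$ steps there is one with

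$$\delta\le\min(|S|/16,\ 2p/n),\qquad|A'|\ge n/2.$$

At this step let $E=\{a+a'-2a'':a,a',a''\in A'\}$, and put $j=\lfloor|S|/(8\delta)\rfloor\ge|S|/(16\delta)$. The function $\Delta$ is even and subadditive. Hence $\Delta\le|S|/2$ on the $j$-fold sumset $jE$. Since $\sum_g|S\cap(S+g)|=|S|^2$, this gives $|jE|\le2|S|<p$. By the Cauchy–Davenport theorem, $j(|E|-1)<2|S|$. Therefore

$$Q:=2|E|-1\le64\delta+1\le128p/n+1.$$

Call a nonzero residue $u$ *bad* if, for some nonzero $d\in E$, the product $ud$ is congruent to a nonzero multiple of $Q$ lying in $(-p,p)$. There are at most $2(|E|-1)(p-1)/Q<p-1$ bad residues. Choose a nonzero $u$ that is not bad.

Represent $uA'$ by integers in $[0,p)$. At least half of them lie in one half of this interval, and we retain only those. For retained $b,b',b''$, we have $|b+b'-2b''|<p$. If this number is divisible by $Q$, the choice of $u$ forces it to be zero, and then $b=b'=b''$.

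So the retained integers are distinct modulo $Q$, and their least residues form a progression-free set. By (10),

$$n/4\le r(Q)\le\rho(128p/n+1+N).$$

This implies $n\le C\sqrt{\rho p}$. ∎

**THEOREM 7.** *For every large prime $p$ and every $g_0\ne0$,*

$$c\rho\le\frac{K(\mathbb Z_p,g_0)}{\sqrt p}\le C\rho^{1/4}.$$

*In particular, $\sqrt p\,e^{-C\sqrt{\ln p}}\le K(\mathbb Z_p,g_0)\le\sqrt p\,e^{-c(\ln p)^{1/9}}$.*

*Proof.* For the lower bound use (9) with $k=3$ and $\mu=N/p$. The claim follows because $r(N)\le Cr(\lfloor N/108\rfloor)$.

For the upper bound let $t$ be barren, and take an optimal packing in $t$. The stabilizer of $\Sigma(t)$ is trivial. So the number $n_j$ in (3) counts the $g$ with $t(g)\ge j$. These numbers are nonincreasing, and hence $n_j\le8\sqrt{p/j}$.

Let $m=\lceil\rho^{-1/2}\rceil$. Call $g$ *light* if $1\le t(g)\le m$, and *heavy* if $t(g)>m$. There are at most $8\sqrt{p/m}$ heavy elements. The number of light terms of $t$, counted with multiplicity, is at most

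$$\sum_{j\le m}n_j\le16\sqrt{pm}.$$

Call a light element *poor* if it is the midpoint of at most $m$ unordered pairs of distinct light elements. Let $M$ be the set of poor elements.

We claim that every solution $x$ in the packing either has more than $m$ light terms, or exceeds $t$ at a heavy or poor element. Suppose that $x$ does neither. Since $t$ is barren, $x(a)>t(a)\ge1$ at some light element $a$ that is not poor.

The pairs with midpoint $a$ are disjoint, and there are more than $m$ of them. So one pair avoids the support of $x$. Replace two copies of $a$ by that pair. The result is a solution with the same number of light terms and a smaller total excess over $t$, and no new bound is exceeded. Repeating this gives a solution $x\le t$, a contradiction.

Solutions with more than $m$ light terms have total weight at most $16\sqrt{pm}/m$. By the claim and Lemma 1,

$$\nu(t)\le24\sqrt{p/m}+|M|.$$

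The set $M$ contains at most $m|M|$ nontrivial progressions. Select each of its elements independently with probability $1/(2\sqrt m)$, and delete one element from each progression that survives. In expectation at least $3|M|/(8\sqrt m)$ elements remain. For some outcome we thus have a progression-free set of at least this size, and its subset sums miss $g_0$.

By Lemma 7, $|M|\le C\sqrt{m\rho p}$. With our choice of $m$, this gives $\nu(t)\le C\rho^{1/4}\sqrt p$. The last assertion of the theorem follows from (8). ∎

### D. Conclusion

For cyclic groups, the depth of the deepest barren point passes through three ranges as $q$ grows:

- It is nearly logarithmic in $D$ while $q\le L$.
- It is asymptotic to $q$ when $q/L\to\infty$ and $q\le D^{1/2-\varepsilon}$.
- It is $D^{1/2-o(1)}$ once $q\ge\sqrt D$.

The main open question is whether $L$ can be replaced by $C\ln D$ in Theorem 3. The extra factor enters only in Lemma 5, as the time needed for the subsequence sums to cover most of $W$. We know no barren point for $g_0=0$ whose depth exceeds $\frac12\log_2D$, the value attained in $\mathbb Z_2^k$.

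For noncyclic groups, Theorems 3 and 6 determine $K$ within a factor $O(\ln q)$ when $q$ is large and $L\le q\le D^{1/5}$. We have not determined it for general groups with larger $q$.

## APPENDIX

*Two Numerical Examples*

In $\mathbb Z_{11}$ take $g_0=10$ and $t=e_5+e_7+e_8$. The nonempty subset sums are $5,7,8,1,2,4,9$. So the congruence $5x_5+7x_7+8x_8\equiv10$ has no solution in zeros and ones. However, $2e_5$, $3e_7$ and $4e_8$ are solutions, and they give a packing of weight

$$\tfrac12+\tfrac13+\tfrac14=\tfrac{13}{12}.$$

The second face of $P(G_{11},(10))$ in [9, Appendix 5] has coefficients $6,4,3$ on these variables and right side 12. Hence $\nu(t)=13/12$. The barren point $t$ satisfies all eighteen faces strictly.

In $\mathbb Z_6$ take $g_0=0$ and $t=2e_2+e_3$, which is zero-sum free. The solutions $3e_2$ and $2e_3$ give a packing of weight $\frac23+\frac12=\frac76$. The face $\pi(g)=g/6$ shows that $\nu(t)=7/6$.
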